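# LIMITS OF $\ell_{2,1}$ FEATURE PURIFYING VIA NON-LINEAR AUTOENCODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Vertical Federated Learning (VFL), each of $M$ agents sends a $d$-dimensional feature to a server. The RVFR defense purifies these features by $\ell_{2,1}$ minimization over the range of an AutoEncoder. The AutoEncoder may be non-linear, but the recovery guarantee rests on a condition on its last linear layer. We study how much non-linearity can improve that guarantee. Suppose the clean features contain a continuous manifold of dimension at least $\exp(Cd\log^2 2d)$. We prove that, whatever the AutoEncoder, this purifier cannot tolerate a malicious fraction above $1/2-c/(\sqrt d\log 2d)$. Beyond that fraction it makes an error of at least $c/(\sqrt d\log 2d)$ times the width of the manifold. For large $M$, linear subspaces match the bound on the fraction up to the logarithm. The barrier is topological. For large, freely designed finite feature sets with comparable pairwise distances, we characterize the limiting fraction exactly. It is $1/4$ for $d=1$ and $1/2-\Theta(1/d)$ in general.

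## 1 INTRODUCTION

In VFL, several agents observe different attributes of one sample, and a server predicts from their embedded features. A malicious agent can report any vector. The RVFR framework (Anonymous) responds by replacing the received features with the closest output of a trained AutoEncoder, where distance is the sum of the agents' Euclidean errors.

Theorem 3 of RVFR proves exact recovery under a *range-space condition*: in every nonzero vector in the range of the last weight matrix, any $k$ agents carry less than half of the $\ell_{2,1}$ norm. This condition ignores all earlier layers. A curved manifold can be far smaller than its linear span, so the condition might understate robustness badly. This raises two questions: *Can a non-linear AutoEncoder tolerate many more malicious agents than a linear one? If so, on which feature sets?*

We measure tolerance by the honest margin $\delta=1-2k/M$, where $k$ is the number of malicious agents. Smaller is better. Random subspaces of any fixed dimension achieve $\delta=O(d^{-1/2})$ for large $M$.

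**Technical Contributions:**

- We prove that on *every* continuous feature manifold of dimension at least $\exp(Cd\log^2 2d)$, exact $\ell_{2,1}$ purifying requires $\delta\ge c/(\sqrt d\log 2d)$. The bound extends to approximate recovery. It assumes nothing about smoothness, curvature, or architecture.
- We give a variational formula for the limiting margin on large feature sets with comparable pairwise distances. It equals $1/2$ for $d=1$, and asymptotically lies between $0.625/d$ and $0.708/d$.
- For large $M$, we construct ReLU AutoEncoders of exponential size that recover exponentially many designed feature vectors at any fixed margin above $\min\{1/2,1/(\sqrt2d)\}$. For large $d$, this is beyond the reach of the range-space condition.

## 2 RELATED WORK

**Feature purifying.** RVFR and CoPur (Liu et al., 2022) give sufficient conditions for recovery from corrupted agents. For scalar blocks, Yi et al. (2018, Theorem 4.2) characterize $\ell_1$ recovery on a non-linear range by a condition on differences of its points. Our Lemma 1 is a quantitative block version of that criterion. However, these works do not bound what the best non-linear range can achieve.

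**Linear and non-linear codes.** Dwork et al. (2007) showed that $\ell_1$ decoding of Gaussian subspaces has threshold about $0.239$. Stojnic et al. (2009) showed that long blocks allow a fraction approaching $1/2$. Our analysis of finite sets follows the Ramsey approach to Plotkin bounds (Blinovsky, 1986; Wang et al., 2019). Here the alphabet is continuous and the decoder is prescribed.

**Dimension reduction with average error.** Bartal et al. (2019) proved that average distance error $\eta$ can require dimension $\Omega(1/\eta)$, which anticipates the order $1/d$ in our finite-set result. Bartal et al. (2022) improved this to $\Omega(1/\eta^2)$ for a point set found by counting. That is the closest result to our manifold bound, and we borrow its preliminary step of passing to a bounded ball and to inner products. However, we cannot choose a hard point set, since the defender chooses the geometry. We instead locate a hard configuration inside every manifold, and prove its hardness with martingales.

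## 3 PRELIMINARIES

**Notation.** We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors. For $v\in(\mathbb R^d)^M$, let $\|v\|=\frac1M\sum_i|v_i|$. Logarithms are natural, and $c,C>0$ are absolute constants.

**Equivariant maps.** We use a Borsuk–Ulam theorem for products of spheres.

**Theorem A.** (Fadell & Husseini, 1988) Let $\varphi_1,\dots,\varphi_N$ be continuous real functions on $S^{n_1}\times\dots\times S^{n_q}$. Suppose $\varphi_l$ is odd in the factors indexed by $J_l$ and even in the others. If
$$\prod_l\sum_{j\in J_l}u_j\ne0\quad\text{in }\mathbb F_2[u_1,\dots,u_q]/(u_1^{n_1+1},\dots,u_q^{n_q+1}),$$
then the functions have a common zero.

**Square functions.** We also use two dimension-free martingale inequalities.

**Theorem B.** (Burkholder, 1991) Let $D_1,\dots,D_n$ be martingale differences in a Euclidean space. Put $F=\sum_sD_s$ and $S=(\sum_s|D_s|^2)^{1/2}$. For $1<p\le2$ and $\lambda>0$,
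$$\|S\|_{L^p}\le\frac{\|F\|_{L^p}}{p-1},\qquad \mathbb P(S\ge\lambda)\le\frac{2\,\mathbb E|F|}{\lambda}.$$

## 4 FEATURE PURIFYING WITH ARBITRARY AUTOENCODERS

### 4.1 Threat Model

Let $\mathcal X\subset(\mathbb R^d)^M$ be the set of clean features. The attacker picks $x\in\mathcal X$ and changes at most $k\le M/2$ blocks, producing $h$. If some agents are missing, our lower bounds apply to the observed blocks, with $M$ replaced by their number.

### 4.2 Purifying Procedure

An AutoEncoder is any map of $(\mathbb R^d)^M$ to itself that fixes each point of $\mathcal X$. Let $\mathcal R$ be its range. As in Eq. 12 of RVFR, the server solves
$$\min_{y\in\mathcal R}\|h-y\|. \tag{1}$$
Purifying has *error at most $\varepsilon$* if, under every attack, some minimizer lies within $\varepsilon$ of $x$. It is *exact* if $x$ is always the unique minimizer.

A small margin forces the agents to agree about distances. For a pair $x,y$, write $t_i=|x_i-y_i|$ and $\rho=\|x-y\|$.

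**Lemma 1.** (Agreement on distances)

(a) Suppose $\delta\le1/2$ and the error is at most $\varepsilon$. For $x,y\in\mathcal X$, let $\tau$ be the $k$-th largest $t_i$. Then $\tau\le4\rho$, and
$$\frac1M\sum_i|t_i-\tau|\le\delta\tau+\varepsilon,\qquad \frac1M\sum_i|t_i-\rho|\le8\delta\rho+2\varepsilon .$$

(b) Suppose that for all $x\in\mathcal X$ and $y\in\mathcal R\setminus\{x\}$, some $\tau>0$ satisfies $\frac1M\sum_i|t_i-\tau|<\delta\tau$. Then purifying is exact.

The proof is in Appendix A.1.

## 5 THEORETICAL ANALYSIS OF NON-LINEAR PURIFYING

We first treat manifolds, and then finite sets. Say that $\mathcal X$ *contains an $r$-cube of width $\omega>0$* if there is a continuous map $\Phi:[-1,1]^r\to\mathcal X$ under which the images of opposite facets are at distance at least $\omega$. By compactness, every $r$-dimensional topological manifold contains an $r$-cube of some positive width.

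**Theorem 1.** (Limit on manifolds) Suppose $\mathcal X$ contains an $r$-cube of width $\omega$, with $r\ge2$. If purifying with some AutoEncoder has error at most $\varepsilon$, then
$$\delta+\frac{\varepsilon}{\omega}+\frac1{\sqrt{\log r}}\ \ge\ \frac{c}{\sqrt d\,\log 2d}. \tag{2}$$

The proof is in Appendices A.2–A.4. Theorem A places a binary tree in the manifold such that two random leaves below a node have an almost prescribed distance. By Lemma 1, a typical agent must reproduce these distances in $\mathbb R^d$. We show that doing so at all depths, with mean error $\eta$, takes nearly $\eta^{-2}$ dimensions.

**Remark 1.** Let $\beta$ be the right side of Eq. 2. If $\log r\ge16/\beta^2$ and $\delta\le\beta/4$, then some attack leaves no minimizer within $\beta\omega/4$ of the truth. On a smooth manifold, one could study exact recovery through a tangent space. That approach only detects errors at a scale set by the curvature, which a network can make arbitrarily small. The error in Theorem 1 is proportional to the global width.

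**Remark 2.** (Near-optimality of subspaces) Fix $r$, $d$ and $\delta_0>\sqrt{2/d}$. Let the blocks be $G_iz/\sqrt d$, with independent standard Gaussian $d\times r$ matrices $G_i$. For unit $z$,
$$\mathbb E\big||G_iz|/\sqrt d-1\big|\le\mathbb E\big||G_iz|^2/d-1\big|\le\sqrt{2/d}.$$
By the uniform law of large numbers on the sphere, for large $M$ some such subspace satisfies Lemma 1(b) whenever $\delta\ge\delta_0$. The proof of that lemma also gives the range-space condition. This standard construction matches the dependence on $d$ in Eq. 2 up to the logarithm.

Next, we consider clean features that form finitely many prototypes. Call a set *balanced* if all its pairwise distances lie in $[\sigma,2\sigma]$ for some $\sigma>0$. Define
$$\delta_d=\inf_\mu\ \mathbb E\big||X-Y|-1\big|,\qquad \bar\delta_d=\min\Big\{\frac12,\frac1{\sqrt2\,d}\Big\},$$
where $X,Y$ are independent with a common finitely supported law $\mu$ on $\mathbb R^d$. We call this expectation the *energy* of $\mu$.

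**Theorem 2.** (Exact threshold on balanced sets)

(a) Let $n\ge2$. If purifying is exact and $\mathcal X$ contains a balanced set of $(3n)^{3n^2}$ points, then $\delta\ge\delta_d-2/n$.

(b) Let $\delta_0>\delta_d$. There is $\gamma>0$ such that, for all large $M$, some balanced $\mathcal X$ with at least $e^{\gamma M}$ points has an AutoEncoder that is exact whenever $\delta\ge\delta_0$. If $\delta_0>\bar\delta_d$, it can be a ReLU network with a linear, bias-free last layer.

(c) We have $\delta_1=1/2$ and $\delta_d\le\bar\delta_d$. As $d\to\infty$, $\delta_d\ge(5/8-o(1))/d$.

The proof is in Appendix A.5. The ReLU construction gives each agent a random signed basis vector for each prototype. Its range is a star of segments joining the prototypes to the origin.

**Remark 3.** A balanced set of $N$ points spans at least $\log_5N$ dimensions, by comparing volumes of balls. The range-space condition would make purifying exact on this entire span. By Theorem 1, as $N\to\infty$ that condition requires $\delta\ge c/(\sqrt d\log2d)-o(1)$. In contrast, the ReLU construction needs only a margin above $1/(\sqrt2d)$. For scalar features it tolerates every fraction below $1/4$, exceeding the Gaussian value $0.239$, and $1/4$ is optimal on large balanced sets.

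In summary, as the dimension of the manifold grows, reaching a small margin $\delta$ takes embedding dimension $\delta^{-2}$ up to logarithms. For designed balanced sets, $\Theta(\delta^{-1})$ is necessary and sufficient as their size grows.

## 6 CONCLUSIONS

For $\ell_{2,1}$ purifying, non-linearity improves the best margin by at most a logarithmic factor on manifolds of very high dimension, and almost quadratically on large balanced sets. We have not removed the logarithm from Theorem 1, and we do not know whether a manifold of dimension polynomial in $d$ suffices. The results concern many agents, and do not describe the two- to four-agent experiments of RVFR.

## REFERENCES

Anonymous. RVFR: Robust vertical federated learning via feature subspace recovery. Manuscript under double-blind review.

Y. Bartal, N. Fandina, and O. Neiman. Dimensionality reduction: Theoretical perspective on practical measures. *NeurIPS*, 2019.

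Y. Bartal, O. N. Fandina, and K. G. Larsen. Optimality of the Johnson–Lindenstrauss dimensionality reduction for practical measures. *SoCG*, 2022. arXiv:2107.06626.

V. M. Blinovsky. Bounds for codes in the case of list decoding of finite volume. *Problems of Information Transmission*, 22, 1986.

D. L. Burkholder. Explorations in martingale theory and its applications. *Lecture Notes in Mathematics* 1464, 1991.

C. Dwork, F. McSherry, and K. Talwar. The price of privacy and the limits of LP decoding. *STOC*, 2007.

E. Fadell and S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory and Dynamical Systems*, 8\*, 1988.

A. M. Garsia. *Martingale Inequalities*. Benjamin, 1973.

J. Liu, C. Xie, S. Koyejo, and B. Li. CoPur: Certifiably robust collaborative inference via feature purification. *NeurIPS*, 2022.

E. A. Ramos. Equipartition of mass distributions by hyperplanes. *Discrete & Computational Geometry*, 15, 1996.

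M. Stojnic, F. Parvaresh, and B. Hassibi. On the reconstruction of block-sparse signals with an optimal number of measurements. *IEEE Transactions on Signal Processing*, 57, 2009.

X. Wang, A. J. Budkuley, A. Bogdanov, and S. Jaggi. When are large codes possible for AVCs? *ISIT*, 2019.

J. Yi, A. D. Le, T. Wang, X. Wu, and W. Xu. Outlier detection using generative models with theoretical performance guarantees. arXiv:1810.11335, 2018.

## A APPENDIX

### A.1 Proof of Lemma 1

*Proof.* (a) Since $k\ge M/4$, we have $\tau\le4\rho$. Let $S$ index the $k$ largest $t_i$. Let $h$ equal $y$ on $S$ and $x$ elsewhere. A minimizer lies within $\varepsilon$ of $x$, so $\|h-x\|\le\|h-y\|+\varepsilon$. Therefore
$$\sum_i|t_i-\tau|=\sum_{i\in S}t_i-\sum_{i\notin S}t_i+(M-2k)\tau\le M(\varepsilon+\delta\tau).$$
This also gives $|\rho-\tau|\le\delta\tau+\varepsilon$, and the second inequality follows.

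(b) Let $S$ be any set of $k$ agents. Then
$$\sum_{i\in S}t_i-\sum_{i\notin S}t_i\le\sum_i|t_i-\tau|-M\delta\tau<0.$$
If $h=x$ outside $S$, the triangle inequality gives $M\|h-y\|-M\|h-x\|\ge\sum_{i\notin S}t_i-\sum_{i\in S}t_i>0$. □

### A.2 A Tree Inside Every Manifold

For $0\le j\le L$, put $a_j=1-j/L$. Under $\mathbb E_j$, the string $\xi\in\{\pm1\}^L$ is uniform, and $\zeta$ copies its first $j$ signs and draws the others independently and uniformly.

**Lemma 2.** Suppose $\mathcal X$ contains an $r$-cube of width $\omega$, with $r\ge L4^L$. Put $\sigma=\omega/4$. There are points $x(\xi)\in\mathcal X$ such that $\rho(\xi,\zeta)=\|x(\xi)-x(\zeta)\|$ satisfies, for every $j$,
$$\mathbb E_j\,\rho=\sigma a_j,\qquad \mathbb E_j|\rho-\sigma a_j|\le\sigma/\sqrt L .$$

We use Theorem A to make Walsh coefficients vanish, as is done in mass partition problems (Ramos, 1996).

*Proof.* **A family of configurations.** Let $v_1,\dots,v_L$ range over the boundary of $[-1,1]^{4^L}$, which is an antipodal sphere of dimension $4^L-1$. For $t\in[0,1]^L$, set
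$$x(\xi)=\Phi(\xi_1t_1v_1,\dots,\xi_Lt_Lv_L,0,\dots,0).$$
Write $\chi_T(\xi)=\prod_{j\in T}\xi_j$, and define
$$\hat\rho(S,T)=\mathbb E_0[\rho(\xi,\zeta)\chi_S(\xi)\chi_T(\zeta)].$$
This is continuous in $(t,v)$. It is odd in $v_j$ for $j\in S\triangle T$, and even in the other $v_j$.

For $T\ne\emptyset$, let $w_T=-\hat\rho(T,T)$. Euclidean distance is conditionally negative definite, and $\rho$ is an average of Euclidean distances. Hence $w_T\ge0$. Put $W_j=\sum_{\max T=j}w_T$. Since $\sum_T\hat\rho(T,T)=\mathbb E\rho(\xi,\xi)=0$, we have $\sum_jW_j=\mathbb E_0\rho$.

We claim that some $(t,v)$ satisfies
$$\hat\rho(S,T)=0\quad(S\ne T),\qquad W_j=\sigma/L\quad(1\le j\le L). \tag{3}$$

**Boundary behavior.** Let $g=(W_j-\sigma/L)_j$ and $p=\frac1{2L}(1,\dots,1)$.

- If $t_j=0$, then $x(\xi)$ does not depend on $\xi_j$, so $W_j=0$. Both $g$ and $t-p$ have negative $j$-th coordinate.
- If $t_j=1$, flipping $\xi_j$ moves the argument of $\Phi$ between opposite facets. The triangle inequality through $x(\zeta)$ gives $2\mathbb E_0\rho\ge\omega$. Both $g$ and $t-p$ have positive coordinate sum.

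Thus, on the boundary of $[0,1]^L$, no nontrivial nonnegative combination of $g$ and $t-p$ vanishes.

**Solving Eq. 3.** Parametrize the cube radially about $p$ by the unit ball, writing $t=t(y)$. For $|y|=1$, the vector $t(y)-p$ is then a positive multiple of $y$. For $1\le|y|\le2$, extend $g$ and the off-diagonal coefficients by
$$(2-|y|)\,g+(|y|-1)\,y\qquad\text{and}\qquad(2-|y|)\,\hat\rho(S,T),$$
where $g$ and $\hat\rho$ are evaluated at $(t(y/|y|),v)$. The extension of $g$ has no zero on this annulus. At $|y|=2$, the extensions equal $y$ and $0$.

Identify the ball of radius 2 with a hemisphere of $S^L$. These boundary values let us extend $g$ oddly, and the off-diagonal coefficients evenly, to continuous functions on $S^L$.

Apply Theorem A on $(S^{4^L-1})^L\times S^L$. The coordinates of $g$ contribute $u_{L+1}^L$. The off-diagonal coefficients contribute a product of fewer than $4^L$ nonzero linear forms in $u_1,\dots,u_L$. The total product is a nonzero polynomial, and by degree none of its monomials lies in the ideal. So there is a common zero. By symmetry we may take it in the original hemisphere, where it has $|y|<1$. This proves Eq. 3.

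**Concentration.** At this solution, $\rho=\sigma-\sum_{T\ne\emptyset}w_T\chi_T(\xi\zeta)$, where $\xi\zeta$ is the coordinatewise product. Under $\mathbb E_j$, its first $j$ signs equal 1 and the others are uniform. Hence
$$\rho=\sigma a_j-\sum_{\emptyset\ne U\subseteq\{j+1,\dots,L\}}b_U\chi_U(\xi\zeta),\qquad b_U=\sum_{T:\,T\setminus\{1,\dots,j\}=U}w_T .$$
We have $0\le b_U\le W_{\max U}=\sigma/L$ and $\sum_Ub_U\le\sigma$. Thus $\rho$ has mean $\sigma a_j$ and variance $\sum_Ub_U^2\le\sigma^2/L$. □

### A.3 The Tree Requires Many Dimensions

**Lemma 3.** Let $f:\{1,\dots,M\}\times\{\pm1\}^L\to\mathbb R^d$, and let $i$ be uniform and independent of the signs. Suppose $\eta\ge L^{-1/2}$ and
$$\mathbb E_j\big||f(i,\xi)-f(i,\zeta)|-a_j\big|\le\eta\qquad(0\le j\le L). \tag{4}$$
Then $\eta\ge c/(\sqrt d\log2d)$.

A rank argument needs second moments of inner products, whereas Eq. 4 controls only first moments. We discard some martingale increments and control the second moments of the rest by induction up the tree.

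*Proof.* We may assume $\eta\le1/400$.

**Step 1 (Bounding $f$).** For each $i$, choose $\zeta^{(i)}$ minimizing $\mathbb E_\xi||f(i,\xi)-f(i,\zeta^{(i)})|-1|$. Translate $f(i,\cdot)$ so that $f(i,\zeta^{(i)})=0$, and project it onto the unit ball. By Eq. 4 with $j=0$, the projection moves points by at most $\eta$ on average. Now $|f|\le1$, and Eq. 4 holds with $3\eta$. Consequently
$$R_j=|f(i,\xi)-f(i,\zeta)|^2-a_j^2\qquad\text{satisfies}\qquad\mathbb E_j|R_j|\le9\eta .$$

Let $\mathcal F_j$ be generated by $i,\xi_1,\dots,\xi_j$. Write $f=f(i,\xi)$ and $m_j=\mathbb E[f\mid\mathcal F_j]$. Expanding squares gives
$$|f-m_j|^2-\tfrac12a_j^2=\mathbb E_j[R_j\mid i,\xi]-\tfrac12\mathbb E_j[R_j\mid\mathcal F_j],$$
whose $L^1$ norm is at most $13.5\eta$. For $j<l$, we also have $|m_l-m_j|^2=\mathbb E[|f-m_j|^2-|f-m_l|^2\mid\mathcal F_l]$. Therefore
$$\mathbb E\Big||m_l-m_j|^2-\tfrac12(a_j^2-a_l^2)\Big|\le27\eta. \tag{5}$$

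**Step 2 (Discarding increments).** Let $n=\lfloor1/(200\eta)\rfloor$, so that $1/(400\eta)\le n\le L$. Put $j_s=\lfloor sL/n\rfloor$ and $\mathcal G_s=\mathcal F_{j_s}$. For $1\le s\le n$, define
$$D_s=m_{j_s}-m_{j_{s-1}},\qquad q_s=\tfrac12(a_{j_{s-1}}^2-a_{j_s}^2).$$
Then $\sum_sq_s=1/2$ and $q_s\le2/n\le800\eta$.

Call an atom of $\mathcal G_s$ *good* if the conditional mean of $|R_{j_s}|$ on it is at most $100\eta$. By Markov's inequality, the good atoms at each level have total probability at least $0.91$.

Set $A_s=D_sD_s^{\mathsf T}$ if the atom of $\mathcal G_{s-1}$ is good and $|D_s|^2\le2q_s$. Otherwise set $A_s=0$. Then $|A_s|\le1600\eta$, and in every case
$$\operatorname{tr}A_s\ge q_s\mathbf 1_{\rm good}-\big||D_s|^2-q_s\big|.$$
By Eq. 5,
$$\mathbb E\sum_s\operatorname{tr}A_s\ge0.455-27\eta n\ge\tfrac14. \tag{6}$$

**Step 3 (A tail bound on good atoms).** Put $\ell=\log(1/\eta)$ and $\kappa=1600\eta\ell$, so $|A_s|\le\kappa$. Condition on a good atom of $\mathcal G_b$. Take two independent continuations $\xi,\zeta$, and mark quantities of the second with a prime. We claim that
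$$Z=\sum_{s,l>b}\langle D_s,D_l'\rangle^2\qquad\text{satisfies}\qquad\mathbb P(\sqrt Z\ge\lambda)\le\kappa/\lambda. \tag{7}$$

Write $m=m_{j_b}$, $R=R_{j_b}$ and $N=\langle f-m,f'-m\rangle$. Then
$$-2N=R-\mathbb E[R\mid\xi]-\mathbb E[R\mid\zeta]+\mathbb ER,$$
so $\mathbb E|N|\le200\eta$. Also $|N|\le4$. For $p=1+1/\ell$, these bounds give $\|N\|_{L^p}\le200\eta^{1/p}\le200e\eta$.

Let $H$ be the vector $(\langle D_s,f'-m\rangle)_{s>b}$. For fixed $\zeta$, its coordinates are martingale differences with sum $N$. The first inequality of Theorem B gives
$$\mathbb E|H|\le\ell\|N\|_{L^p}\le200e\eta\ell\le\kappa/2.$$
For fixed $\xi$, the vector $H$ is the sum over $l>b$ of the martingale differences $(\langle D_s,D_l'\rangle)_{s>b}$. Their square function is $\sqrt Z$. The second inequality of Theorem B, averaged over $\xi$, gives Eq. 7.

**Step 4 (Induction up the tree).** Let $K_b=\mathbb E[\sum_{s>b}A_s\mid\mathcal G_b]$. We prove by downward induction that $|K_b|\le7\kappa$ on every atom. The base case is $K_n=0$. On an atom that is not good, $A_{b+1}=0$. There $K_b$ is an average of values of $K_{b+1}$, and the bound follows by convexity.

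Now condition on a good atom. Put $A=\sum_{s>b}A_s$ and $Y=\langle A,A'\rangle$. Then
$$0\le Y\le Z,\qquad\mathbb EY=|K_b|^2,\qquad\mathbb EY^2=|\mathbb E(A\otimes A)|^2 .$$
We bound the last quantity by a tensor version of the energy argument for increasing processes (Garsia, 1973). For $s>b$, let $B_s=A_s/2+K_s$. By induction, $|B_s|\le8\kappa$. Expand $A\otimes A$ and condition each term at the earlier of its two indices. This gives
$$\mathbb E(A\otimes A)=\mathbb E\sum_{s>b}(A_s\otimes B_s+B_s\otimes A_s).$$
The two halves have equal norm. Moreover, $\langle A_s,A_l'\rangle\ge0$, since both matrices are positive semidefinite. Thus
$$\mathbb EY^2\le4\,\mathbb E\sum_{s,l>b}\langle A_s,A_l'\rangle\langle B_s,B_l'\rangle\le256\kappa^2\,\mathbb EY .$$

For $y\ge0$ and $\Lambda>0$, we have $y\le\min(y,\Lambda)+y^2/(4\Lambda)$. Taking $\Lambda=144\kappa^2$ and using Eq. 7,
$$\mathbb EY\le\int_0^{12\kappa}2\lambda\,\frac\kappa\lambda\,d\lambda+\frac{256}{576}\,\mathbb EY=24\kappa^2+\frac49\,\mathbb EY .$$
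Hence $|K_b|^2\le43.2\kappa^2<49\kappa^2$, which completes the induction.

**Step 5 (Using the dimension).** Since $K_0$ is a $d\times d$ matrix, Eq. 6 gives
$$\tfrac14\le\mathbb E\operatorname{tr}K_0\le7\kappa\sqrt d .$$
So $\eta\log(1/\eta)\ge1/(44800\sqrt d)$. The left side is at most $\sqrt\eta$, so $\log(1/\eta)\le C\log2d$. The lemma follows. □

### A.4 Proof of Theorem 1

*Proof.* By decreasing $c$, we may assume $\delta\le1/2$ and $r\ge8$. Let $L=\lfloor\log_8r\rfloor$, so $L4^L\le r$. Take the points of Lemma 2, and set $f(i,\xi)=x(\xi)_i/\sigma$. Lemmas 1(a) and 2 give Eq. 4 with
$$\eta=8\delta+8\varepsilon/\omega+L^{-1/2}.$$
Since $L^{-1/2}\le C/\sqrt{\log r}$, Lemma 3 yields Eq. 2. □

### A.5 Proof of Theorem 2

*Proof.* **(a)** Two equally likely points at distance 1 show that $\delta_d\le1/2$. So we may assume $\delta\le1/2$. By Lemma 1(a), each pair in the balanced set has $\tau\in[\sigma/2,8\sigma]$. Since $(1-1/n)^{3n}<1/16$, this range is covered by $3n$ intervals of the form $[(1-1/n)\tau_0,\tau_0]$. Color each pair by an interval containing its $\tau$.

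With $q$ colors, any $q^{qn}$ points contain a monochromatic set of size $n$. So there are $n$ points and a single $\tau_0$ such that every pair of them satisfies
$$\frac1M\sum_i|t_i/\tau_0-1|\le\delta+1/n.$$
Let $\mu_i$ be the empirical law of their $i$-th blocks divided by $\tau_0$. Two samples select the same one of the $n$ points with probability $1/n$. The average energy of the $\mu_i$ is therefore at most $\delta+2/n$, while each energy is at least $\delta_d$.

**(b)** Choose $\mu$ with energy below $\min\{\delta_0,1\}$. It is not a point mass. Draw $\lceil e^{\gamma M}\rceil$ vectors with independent blocks of law $\mu$. For small $\gamma$ and large $M$, Hoeffding's inequality and a union bound give a balanced set in which all pairs satisfy $\frac1M\sum_i|t_i-1|<\delta_0$. Let the AutoEncoder return a nearest point of this set. Lemma 1(b) applies with $\tau=1$.

For the ReLU network, choose $\nu>0$ with $(1+\nu)\bar\delta_d<\delta_0$, and draw the blocks uniformly from $\{\pm e_1,\dots,\pm e_d\}$. The same argument gives a balanced set $\{x^a\}$ of exponential size in which, for every pair, the fraction of equal blocks and the fraction of opposite blocks are each at most $(1+\nu)/(2d)$. Define the encoder and decoder by
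$$z_a(h)=\min\Big\{1,\big(\langle x^a,h\rangle-\max_{b\ne a}\langle x^b,h\rangle\big)_+\Big\},\qquad z\mapsto\sum_az_ax^a .$$
Maxima and minima are computable by ReLU networks. For $b\ne a$, the gap $\langle x^a,x^a\rangle-\langle x^b,x^a\rangle$ is a positive integer, so each $x^a$ is fixed. At most one $z_a$ is nonzero, so every output has the form $sx^b$ with $s\in[0,1]$.

We check Lemma 1(b) for $x=x^a$ and $y=sx^b\ne x$. If $a=b$, all $t_i$ equal $1-s>0$, and we take $\tau=1-s$. If $a\ne b$, then $t_i$ is $1-s$ on equal blocks, $1+s$ on opposite blocks, and $\sqrt{1+s^2}$ on the others. Take $\tau=\sqrt{1+s^2}$ for $d\ge2$. Take $\tau=1+s$ for $d=1$, where there are no other blocks. In both cases,
$$\frac1M\sum_i|t_i-\tau|\le\frac{(1+\nu)s}{d}\le(1+\nu)\bar\delta_d\,\tau<\delta\tau .$$

**(c)** The uniform law on $\{\pm e_j/\sqrt2\}$ has energy $\frac{1+(\sqrt2-1)}{2d}=\frac1{\sqrt2d}$. Hence $\delta_d\le\bar\delta_d$.

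For $d=1$, let $b(x)=\lfloor x+U\rfloor\bmod2$, with $U$ uniform on $[0,1]$. If $|x-y|=t$, the probability that $b(x)=b(y)$ is the distance from $t$ to the odd integers. This is at most $|t-1|$. For each fixed $U$, independent samples satisfy $b(X)=b(Y)$ with probability at least $1/2$. Thus $\delta_1=1/2$.

For the asymptotic bound, it suffices to consider laws of energy $\mathcal E\le1/d$. Let $V(x)=\mathbb E||x-Y|-1|$. The set $\{V\le d^{-1/2}\}$ has mass at least $1-d^{-1/2}$. By the triangle inequality through $Y$, its diameter is at most $2+2d^{-1/2}\le3$ for $d\ge4$. Condition $\mu$ on this set, which multiplies $\mathcal E$ and $V$ by at most $1+o(1)$. Then translate $\mu$ to have mean zero. Write
$$t=|X-Y|,\qquad s=1-t^2=q+a(X)+a(Y),$$
where $q=2\langle X,Y\rangle$ and $a(x)=\frac12-|x|^2$.

We have $|s|\le4|t-1|\le8$ and $\mathbb E[s\mid X]=a(X)+\mathbb Ea$. Hence $|a(x)|\le4V(x)+2\mathcal E$ on the support. It follows that $\max|a|=O(d^{-1/2})$ and $\mathbb E|a|=O(1/d)$. Therefore
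$$t\le\sqrt2+o(1),\qquad\mathbb E(s-q)^2=o(1/d),\qquad\mathbb Es^2=O(1/d).$$
Since $s$ and $q$ are bounded, Cauchy–Schwarz gives $\mathbb Es^j=\mathbb Eq^j+o(1/d)$ for $j=2,3$. Moreover,
$$\mathbb Eq^2=4|\mathbb EXX^{\mathsf T}|^2\ge\frac{4(\mathbb E|X|^2)^2}{d}=\frac{1-o(1)}d,\qquad\mathbb Eq^3=8|\mathbb EX^{\otimes3}|^2\ge0 .$$

Finally, for $0\le t\le1.415$,
$$|t-1|\ge\tfrac58s^2+\tfrac7{32}s^3. \tag{8}$$
To see this, it is enough to check that $(1+t)|s|(\frac58+\frac7{32}s)\le1$. For $t\le1$, we have $(1+t)(1-t^2)\le32/27$, and the last factor is at most $27/32$. On $[1,1.415]$, the product is increasing and ends below $0.99$. Taking expectations in Eq. 8 gives $\mathcal E\ge(5/8-o(1))/d$. □
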